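# The Gateaux Derivative of Nonparametric Instrumental Variables Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions are often calculated by mixing the true distribution with a smoothed point mass and differentiating the probability limit of the estimator. We ask what this calculation returns for a linear functional of a nonparametric instrumental variables regression. We take a scalar regressor and instrument, completeness in both directions, and smooth solutions to the structural and dual equations. For an asymptotically linear ridge estimator and product deviations, we give the effect of mixing in closed form. Provided the probability limit exists, its derivative is either the correct value or exactly zero. It is zero for every interior product deviation when the joint density of regressor and instrument is analytic. In circular convolution designs with decreasing singular values $\sigma_k$, some choice of narrowly supported product kernels gives the correct value if and only if $\sum_k k^{-2}\log(1/\sigma_k)<\infty$. Under further regularity conditions, the failure in analytic designs extends to every estimator that is uniformly consistent over smoothness balls of polynomially growing radius. Such estimators converge to the uncontaminated value for every contamination fraction below one.

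## 1 Introduction

Hampel (1974) defined the influence function as a derivative in the direction of a point mass. A nonparametric first step can absorb a point mass, so that this derivative misses the effect of the first step. Ichimura and Newey (2022), hereafter IN, smooth the point mass, differentiate the probability limit (plim) of the estimator, and then remove the smoothing. Their Theorem A2 justifies this calculation for estimators that are asymptotically linear and locally regular along the smoothed paths. A leading application is nonparametric instrumental variables (NPIV), where they assume that the first step has a plim along the path.

We ask whether a smoothed point mass is smooth enough for an NPIV estimator to respond to it. Often it is not. An ill-posed problem has oscillating structural functions that are nearly invisible under the true distribution but visible under the contamination. The estimator can use them to fit the contamination at almost no cost. The plim of the functional is then constant along the path. The calculation goes through with no sign of trouble and returns zero, although the estimator is asymptotically linear with a nonzero influence function. This does not contradict Theorem A2, and we confirm the influence function formula of IN for our leading estimator. It is local regularity that fails.

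Smoothed point masses were also proposed by Luedtke, Carone, and van der Laan (2015). Carone, Luedtke, and van der Laan (2019) project the path onto the model, whereas we study the unprojected path of IN. Root-n inference on NPIV functionals is developed by Severini and Tripathi (2012) and Bennett et al. (2023), among others. Deaner (2019) perturbs the moment condition while fixing the distribution of regressors and instruments, and finds worst-case bias proportional to the perturbation for the functionals considered here. Mixing also changes that distribution, which is the source of our results. Shen et al. (2026) allow misspecification when least squares solutions exist. We do not require a solution along the path.

The closest work is Graham and Rotnitzky (2026). They show that the NPIV parameter is Hellinger discontinuous in an unrestricted model, and that a uniform bound on a unique solution restores pathwise differentiability. Those results concern the parameter at distributions in the model. We find what estimators converge to on the particular paths used for the calculation, which may leave the model, and we determine when the calculation is correct.

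The paper gives i) a formula for the effect of a product deviation on a ridge estimator, implying that its Gateaux derivative is correct or zero; ii) thresholds on the design and the kernel that separate these cases; and iii) a proof that in analytic designs the failure is shared by a broad class of estimators.

Section 2 describes the setting. Sections 3, 4, and 5 give i), ii), and iii), and Section 5 ends with a modified calculation that is valid. Section 6 concludes. The Appendices contain the sampling arguments and an approximation lemma.

## 2 The Model and the Calculation

The data are i.i.d. copies of $W=(Y,Z,X)$, with regressor $Z$ and instrument $X$ in $[0,1]$. We call the distribution of $(Z,X)$ the design. For a known integrable weight $m$, consider the equations
$$
E_F[Y-\gamma(Z)\mid X]=0,\qquad E_F[\alpha(X)g(Z)]=\int m(z)g(z)\,dz\ \text{ for all bounded } g. \tag{2.1}
$$
The first is the structural equation of Newey and Powell (2003). The second, the dual equation, is the condition of Severini and Tripathi (2012), as in Example 6 of IN. The object of interest is $\theta_0=\int m\gamma_0$, where $\gamma_0$ solves the structural equation at the true distribution $F_0$. Since $m$ is known, the whole influence function comes from the first step.

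Let $\Gamma$ be the Sobolev space with norm $\|g\|^2=\int g^2+(2\pi)^{-2}\int (g')^2$. Its unit ball is compact in the uniform norm. In Section 4.2 we use its periodic subspace, to which Sections 2 and 3 apply unchanged.

**Assumption 1:** *$E[Y^2]<\infty$ and (2.1) holds at $F_0$ for some $\gamma_0,\alpha_0\in\Gamma$. For $g\in\Gamma$, each of $E[g(Z)|X]=0$ and $E[g(X)|Z]=0$ implies $g=0$.*

Let $e_x\in\Gamma$ represent evaluation at $x$, and write $(u\otimes v)g=u\langle v,g\rangle$. Define
$$
A_F=E_F[e_X\otimes e_Z],\qquad r_F=E_F[Ye_X],
$$
so that $\langle b,A_Fg\rangle=E_F[b(X)g(Z)]$. Write $A=A_{F_0}$, and let $\hat A,\hat r$ be the sample versions. By Assumption 1, $A$ and $A^*$ are injective, $r_{F_0}=A\gamma_0$, and $\int mg=\langle\mu,g\rangle$ for $\mu=A^*\alpha_0$.

Our leading estimator is the ridge estimator
$$
\hat\theta=\int m\hat\gamma,\qquad \hat\gamma=\arg\min_{\gamma\in\Gamma}\ \|\hat r-\hat A\gamma\|^2+n^{-1}\|\gamma\|^2 . \tag{2.2}
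$$
The first term is the largest squared sample moment over instruments $b$ with $\|b\|\le1$. Estimators of this type are studied by Dikkala et al. (2020), Zhang et al. (2023), and Beyhum, Lapenta, and Lavergne (2024). The following benchmark is proved in Appendix A.

**Proposition 1:** *If Assumption 1 holds then, under $F_0$,*
$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(W_i)+o_p(1),\qquad \psi(w)=\alpha_0(x)\{y-\gamma_0(z)\}.
$$

Now let $F_\tau=(1-\tau)F_0+\tau H$, and let $\theta(F_\tau)$ be the plim of the estimator under $F_\tau$, when it exists. Step I of IN computes the right derivative $d\theta(F_\tau)/d\tau$ at zero. Step II lets $H$ shrink to a point mass at $w$. Since $\psi$ is continuous, the steps recover $\psi(w)$ if Step I gives $\int\psi\,dH$.

We call $H$ a *product deviation* if $E_H[Y^2]<\infty$ and $X$ is independent of $(Y,Z)$ under $H$. Point masses and product kernels are examples. Throughout, $0\le\tau<1$, $t=\tau/(1-\tau)$, and $C$ is a generic constant.

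## 3 The Gateaux Derivative in a General Design

### 3.1 The Leverage of a Deviation

For a product deviation let $u=E_H[e_X]$, $v=E_H[e_Z]$, and $\bar y=E_H[Y]$. Then
$$
A_{F_\tau}=(1-\tau)A_t,\qquad A_t=A+t\,u\otimes v,\qquad r_{F_\tau}=(1-\tau)(A\gamma_0+t\bar yu).
$$
For $\lambda>0$ define
$$
P=\langle u,(AA^*+\lambda)^{-1}u\rangle,\quad Q=\langle v,(A^*A+\lambda)^{-1}v\rangle,\quad \kappa=\langle u,A(A^*A+\lambda)^{-1}v\rangle .
$$
Both $P$ and $Q$ are positive, because $\langle u,1\rangle=\langle v,1\rangle=1$. We call the complex number
$$
\zeta(\lambda)=\kappa+i\sqrt{\lambda PQ} \tag{3.1}
$$
the *leverage* of $H$. If $A$ were an invertible matrix it would converge to $v'A^{-1}u$, the leverage in the Sherman–Morrison formula for linear instrumental variables. The imaginary part measures how cheaply the regularized estimator can absorb $H$.

### 3.2 The Effect of Mixing

After division by $(1-\tau)^2$, the population version of (2.2) is
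$$
\min_\gamma\ \|A\gamma_0+t\bar yu-A_t\gamma\|^2+\lambda\|\gamma\|^2,\qquad \lambda=\lambda_n=\{(1-\tau)^2n\}^{-1}.
$$
Let $\theta_\lambda(t)$ be $\int m\gamma$ at the minimizer. We compute it from the usual augmented form of the ridge normal equations. Put $s=\sqrt\lambda$, and for an operator $B$ define on $\Gamma\times\Gamma$
$$
L_B(\gamma,\beta)=(B^*\beta-s\gamma,\ B\gamma+s\beta).
$$
This operator is self-adjoint, with $L_B^2=\operatorname{diag}(B^*B+\lambda,BB^*+\lambda)$. The first component of $L_B^{-1}(0,r)$ minimizes $\|r-B\gamma\|^2+\lambda\|\gamma\|^2$. By the spectral theorem,
$$
\|sL_B^{-1}\|\le1,\quad\text{and}\quad sL_B^{-1}\to0\text{ strongly as }\lambda\to0\text{ if }B,B^*\text{ are injective.} \tag{3.2}
$$

Write $L=L_A$, $L_t=L_{A_t}$, $U=(0,u)$, and $V=(v,0)$. Then $L_t=L+t(U\otimes V+V\otimes U)$ and
$$
\|L^{-1}U\|^2=P,\qquad \|L^{-1}V\|^2=Q,
$$
$$
\langle U,L^{-1}U\rangle=sP,\qquad \langle V,L^{-1}V\rangle=-sQ,\qquad\langle U,L^{-1}V\rangle=\kappa .
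$$
Without contamination the regularized structural and dual solutions are
$$
\begin{aligned}
\xi_0&=L^{-1}(0,A\gamma_0)=(\gamma_0,0)+sL^{-1}(\gamma_0,0),\\
\chi_0&=L^{-1}(\mu,0)=(0,\alpha_0)-sL^{-1}(0,\alpha_0).
\end{aligned} \tag{3.3}
$$
For $t>0$ let $\xi=L_t^{-1}(0,A\gamma_0+t\bar yu)$. Then
$$
\xi=\xi_0+cL^{-1}U+dL^{-1}V,\qquad c=t(\bar y-\langle V,\xi\rangle),\qquad d=-t\langle U,\xi\rangle .
$$
Taking inner products with $V$ and $U$ gives
$$
(t^{-1}+\kappa)c-sQd=\bar y-\langle V,\xi_0\rangle,\qquad sPc+(t^{-1}+\kappa)d=-\langle U,\xi_0\rangle .
$$
With $\varrho=\sqrt{Q/P}$ these are the single complex equation
$$
(t^{-1}+\zeta)(c+i\varrho d)=\varepsilon_\lambda,\qquad \varepsilon_\lambda:=\bar y-\langle V,\xi_0\rangle-i\varrho\langle U,\xi_0\rangle . \tag{3.4}
$$
Define $a_\lambda=\langle U,\chi_0\rangle-i\varrho^{-1}\langle V,\chi_0\rangle$. Since $\theta_\lambda(t)=\langle(\mu,0),\xi\rangle$, we obtain the exact formula
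$$
\theta_\lambda(t)-\theta_\lambda(0)=c\langle U,\chi_0\rangle+d\langle V,\chi_0\rangle=\operatorname{Re}\frac{t\,a_\lambda\varepsilon_\lambda}{1+t\zeta(\lambda)} . \tag{3.5}
$$

By (3.3), $|\langle U,\xi_0\rangle|\le s\sqrt P\|\gamma_0\|$ and $|\langle V,\chi_0\rangle|\le s\sqrt Q\|\alpha_0\|$. By (3.2), $s\sqrt P$ and $s\sqrt Q$ tend to zero. So the imaginary parts of $\varepsilon_\lambda$ and $a_\lambda$ vanish in the limit, and
$$
a_\lambda\varepsilon_\lambda\to E_H[\alpha_0(X)]\,E_H[Y-\gamma_0(Z)]=\int\psi\,dH .
$$
Also $\theta_\lambda(0)\to\theta_0$. Appendix A shows that the sampling error is negligible, giving the following result.

**Proposition 2:** *Suppose Assumption 1 holds, $H$ is a product deviation, and the data have distribution $F_\tau$. Along any sequence of sample sizes on which $|1+t\zeta(\lambda_n)|$ is bounded away from zero,*
$$
\hat\theta=\theta_0+\operatorname{Re}\left\{\frac{t}{1+t\zeta(\lambda_n)}\right\}\int\psi\,dH+o_p(1).
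$$

The influence function therefore describes the effect of mixing for $t$ small relative to $1/|\zeta|$. That range may vanish as the sample grows.

**Corollary 1:** *Suppose Assumption 1 holds and $H$ is a product deviation. Consider $\zeta(\lambda)$ as $\lambda\to0$.*

*i) If $\zeta$ is bounded and the plim exists for small $\tau$, then $d\theta(F_\tau)/d\tau=\int\psi\,dH$. The plim does exist for small $\tau$ if $\zeta$ converges.*

*ii) If $\zeta$ is unbounded, then $\theta(F_\tau)=\theta_0$ at every $\tau<1$ where the plim exists. The plim does exist for all $\tau<1$ if $|\zeta|\to\infty$.*

**Proof:** In i), the factor in Proposition 2 is $t+O(t^2)$, uniformly in $n$. For ii) we need $\zeta$ to be unbounded along $\lambda_n$. From $\|A(A^*A+\lambda)^{-1}\|\le1/(2s)$ we get $|\lambda\kappa'|\le\operatorname{Im}\zeta/2$. Since $\lambda P'/P$ and $\lambda Q'/Q$ lie in $[-1,0]$, the same bound holds for $|\lambda\operatorname{Im}\zeta'|$. Thus $|\lambda\zeta'|\le\|u\|\|v\|/s$, and $\zeta$ varies by $O(n^{-1/2})$ on $[\lambda_{n+1},\lambda_n]$. Hence $|\zeta(\lambda_n)|\to\infty$ on a subsequence, along which $\hat\theta\to\theta_0$ in probability. The two existence statements follow directly from Proposition 2. *Q.E.D.*

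## 4 When Is the Leverage Bounded?

### 4.1 Analytic Designs

**Assumption 2:** *$(Z,X)$ has a density $f$ whose marginals are bounded away from zero. For every compact interval $J\subset(0,1)$ there is $C$ with $|\partial_z^jf(z,x)|\le C^{j+1}j!$ for all $j\ge0$, $z\in J$, and $x\in(0,1)$. The same holds with the roles of $z$ and $x$ exchanged.*

**Example 1:** *Gaussian Design.* Suppose $(\Phi^{-1}(Z),\Phi^{-1}(X))$ is standard bivariate normal with correlation $\rho$, where $0<|\rho|<1$. Then
$$
f(z,x)=\phi_\rho(\Phi^{-1}(z)-\rho\Phi^{-1}(x))/\phi(\Phi^{-1}(z)),
$$
with $\phi_\rho$ the $N(0,1-\rho^2)$ density. That density is entire and bounded on every horizontal strip. Cauchy's estimates and symmetry give Assumption 2. The design is also complete in both directions.

Call $H$ *interior* if the support of $(Z,X)$ under $H$ is a compact subset of $(0,1)^2$. Let $|g|_p$ denote the $C^p$ norm, with $|g|_0$ the uniform norm. Given an integer $p\ge1$ and $0<\eta\le1/2$, call a sequence of pairs $(\delta_n,\beta_n)$ *negligible* if both functions are supported in a fixed compact interval $J\subset(0,1)$ and
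$$
\begin{gathered}
|\delta_n|_p+|\beta_n|_p=O(n^\eta),\\
\sup_x\Big|\int\delta_n(z)f(z,x)dz\Big|+\sup_z\Big|\int\beta_n(x)f(z,x)dx\Big|=O(n^{-5/2}).
\end{gathered} \tag{4.1}
$$
For interior $H$, Lemma B2 gives a negligible pair with $E_H[\delta_n(Z)]=E_H[\beta_n(X)]=1$. Take $n=\lceil1/\lambda\rceil$. Then $\|A\delta_n\|=O(n^{-5/2})$, and the Cauchy–Schwarz inequality gives
$$
Q\ge\frac{\langle v,\delta_n\rangle^2}{\|A\delta_n\|^2+\lambda\|\delta_n\|^2}\ge\lambda^{2\eta-1}/C .
$$
The same bound holds for $P$. So $\operatorname{Im}\zeta\ge\lambda^{2\eta-1/2}/C$, which diverges if we choose $\eta<1/4$. Corollary 1 now gives the following result.

**Proposition 3:** *If Assumptions 1 and 2 hold and $H$ is an interior product deviation, then $\hat\theta\to\theta_0$ in probability under $F_\tau$ for every $\tau<1$.*

At an interior point, Steps I and II thus return zero for every compactly supported product kernel, however smooth.

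### 4.2 Convolution Designs

The boundary between success and failure can be located exactly when $A$ is diagonal.

**Assumption 3:** *$X$ is uniform and $Z=X+\nu$ modulo one, where $\nu$ is independent of $X$ and has a symmetric density. The numbers $\sigma_k=E[\cos2\pi k\nu]$ are positive and nonincreasing in $|k|$. The space $\Gamma$ is periodic.*

The $\sigma_k$ are the singular values of the conditional expectation operator. In the orthonormal basis $e^{2\pi ikz}/\sqrt{1+k^2}$, the operator $A$ is diagonal with entries $b_k=\sigma_k/(1+k^2)$. The coordinates of $u$ and $v$ have moduli $|h^X_k|/\sqrt{1+k^2}$ and $|h^Z_k|/\sqrt{1+k^2}$, where $h^X_k,h^Z_k$ are the Fourier coefficients of the marginals of $H$. Keeping one term of each of $P$ and $Q$ gives
$$
\operatorname{Im}\zeta(b_k^2)\ge|h_k^Xh_k^Z|/(2\sigma_k). \tag{4.2}
$$
When the marginals are the translates to $z$ and $x$ of one density $h$,
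$$
\zeta(\lambda)=\sum_{k\in\mathbb Z}\frac{|h_k|^2}{\sigma_k}\cdot\frac{b_k^2\cos2\pi k(z-x)+i\sqrt\lambda\,b_k}{b_k^2+\lambda}. \tag{4.3}
$$
By dominated convergence, $\zeta$ then converges if $\sum_k|h_k|^2/\sigma_k<\infty$. What matters is whether a density with small support can have Fourier coefficients that decay fast enough.

**Proposition 4:** *Suppose Assumptions 1 and 3 hold and $H$ is a product deviation. Let*
$$
I=\sum_{k\ge1}k^{-2}\log(1/\sigma_k).
$$

*i) If $I=\infty$ and the $Z$ and $X$ marginals of $H$ are each supported on an arc shorter than $1/2$, then $\zeta$ is unbounded. So Step I gives zero whenever it is defined.*

*ii) If $I<\infty$, there are densities $h$ with arbitrarily small support such that Step I gives $\int\psi\,dH$ whenever both marginals are translates of $h$.*

*iii) Suppose $\sigma_k\asymp k^{-a}$ and both marginals are translates of the $\ell$-fold convolution of a uniform density of width $\omega\in(0,1)$. Step I gives $\int\psi\,dH$ if $a<2\ell-1$ and zero if $a>2\ell-1$.*

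**Proof:** For i) we use Levinson's theorem (Levinson, 1940; Koosis, 1988, Chapter VII): if a finite complex measure $\pi$ on $\mathbb R$ satisfies
$$
\int_1^\infty y^{-2}\log\{1/|\pi|([y,\infty))\}\,dy=\infty
$$
and its Fourier transform vanishes on an interval, then $\pi=0$.

Suppose $\zeta$ is bounded. Convolve the two marginals with each other and with a narrow triangular density. The result is a periodic density $g$ that vanishes on an arc. By (4.2) its Fourier coefficients satisfy $|g_k|\le C\sigma_k/k^2$ for $k\neq 0$. The measure $\pi$ with mass $g_k$ at each integer $k$ has $|\pi|([y,\infty))\le C\sigma_{\lceil y\rceil}$, and its Fourier transform is a rescaling of $g$. Levinson's theorem gives $g=0$, a contradiction.

For ii) we use the classical infinite convolution, as in Ingham (1934). Let $k_j=\min\{k\ge1:\log(1/\sigma_k)\ge j\}$. Then
$$
\sum_{j\ge1}1/k_j\le\sum_{j\ge1}\sum_{k\ge k_j}k^{-2}\le I .
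$$
Let $h$ be the density of a sum of independent centered uniform variables with widths $1/k_j$, $j\ge j_0$. Its support is arbitrarily small for large $j_0$, and
$$
|h_k|\le\prod_{j\ge j_0}\min\{1,k_j/(\pi|k|)\}.
$$
At least $\log(1/\sigma_k)-j_0$ factors are below $1/e$, so $|h_k|\le C\sigma_k$. The first two factors give $|h_k|\le C/k^2$. Hence $\sum|h_k|^2/\sigma_k<\infty$ and Corollary 1 i) applies.

In iii), $|h_k|^2/\sigma_k\asymp k^{a-2\ell}\sin^{2\ell}(\pi\omega k)$, which is summable if $a<2\ell-1$. For the other case put $K=\lambda^{-1/(2a+4)}$, so that $b_k\asymp\sqrt\lambda$ for $K\le k\le2K$. Of any two consecutive integers $k$, one has $|\sin\pi\omega k|\ge1/C$. Equation (4.3) gives $\operatorname{Im}\zeta\ge K^{a-2\ell+1}/C$, which diverges if $a>2\ell-1$. *Q.E.D.*

**Example 2:** *Laplace and Stable Errors.* A Laplace error $\nu$ has $a=2$, so the problem is only mildly ill-posed. The uniform kernel gives zero and the triangular kernel gives the influence function. A symmetric stable error of index $\vartheta$ has $\log(1/\sigma_k)\propto k^\vartheta$. Kernels as in ii) exist exactly when $\vartheta<1$, although all these problems are severely ill-posed.

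## 5 Other Estimators

### 5.1 Stable Estimators

One might hope to avoid Proposition 3 by another choice of regularization, or by debiasing. We now show that the failure follows from a modest requirement on behavior under correct specification.

**Definition 1:** *An estimator $\tilde\theta$ is stable at $F_0$ if there are an integer $p\ge1$ and $\eta>0$ with the following property. Let $G_n$ be any sequence of distributions with $dG_n/dF_0$ uniformly bounded and bounded away from zero. Suppose (2.1) holds at $G_n$ with solutions satisfying $|\gamma_n|_p+|\alpha_n|_p=O(n^\eta)$. Then $\tilde\theta-\int m\gamma_n\to0$ in probability under $G_n$.*

The number of derivatives can be arbitrarily large and $\eta$ arbitrarily small. Any uniform error bound that is polynomial in $|\gamma|_p$ and $|\alpha|_p$ and decays as a power of $n$ implies stability. Appendix C verifies stability for the ridge estimator, its debiased version, and a series two-stage least squares estimator of the form in Section 4.1 of IN.

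**Assumption 4:** *$\gamma_0,\alpha_0\in C^\infty[0,1]$, $E[Y^4|Z,X]$ is bounded, and $\operatorname{Var}(Y|Z,X)$ is bounded away from zero. For every compact interval $J\subset(0,1)$,*
$$
\inf_z\int_{[0,1]\setminus J}|\alpha_0(x)|f(z,x)\,dx>0 .
$$

The last condition holds if $\alpha_0(0)\alpha_0(1)\ne0$ and the design is Gaussian or $f$ is bounded away from zero.

**Proposition 5:** *Suppose Assumptions 1, 2, and 4 hold, $\tilde\theta$ is stable, and $H$ is interior with $dH/dF_0$ bounded. Then $\tilde\theta\to\theta_0$ in probability under $F_\tau$ for every $\tau<1$, in each of the following cases.*

*i) $H$ is a product deviation.*

*ii) $E_H[Y-\gamma_H(Z)|X]=0$ for some $\gamma_H\in C^\infty[0,1]$, and under $H$ the pair $(Z,X)$ lies in a small enough neighborhood of an interior point. The neighborhood depends only on the point, $f$, and $\eta$.*

*iii) $E_H[Y-\gamma_H(Z)|X]=0$ for some $\gamma_H\in C^\infty[0,1]$, and the design of $F_0$ is Gaussian.*

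**Proof:** We construct correctly specified distributions that cannot be distinguished from $F_\tau$ and whose parameters tend to $\theta_0$. Approximation in total variation is a familiar device in this literature; see Canay, Santos, and Shaikh (2013). We may take $\eta\le1/2$.

First, there is a negligible pair such that $\gamma_n=\gamma_0+\delta_n$ and $\bar\alpha_n=\alpha_0+\beta_n$ satisfy
$$
E_H[Y-\gamma_n(Z)|X]=0,\qquad E_H[\bar\alpha_n(X)|Z]=0 . \tag{5.1}
$$
In case i), multiply the two functions of Lemma B2 a) by $E_H[Y-\gamma_0(Z)]$ and $-E_H[\alpha_0(X)]$ respectively. In cases ii) and iii), use Lemma B2 b) to make $\delta_n=\gamma_H-\gamma_0$ and $\beta_n=-\alpha_0$ on the marginal supports of $H$.

Next we tilt $F_0$ so that (2.1) holds exactly. Let $Y_B$ be $Y$ clipped to $[-B,B]$. Assumption 4 gives $|\operatorname{Cov}(Y,Y-Y_B|Z,X)|\le C/B$. So for large $B$ the variable
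$$
S=\frac{Y_B-E[Y_B|Z,X]}{\operatorname{Cov}(Y,Y_B|Z,X)}
$$
is bounded, with $E[S|Z,X]=0$ and $E[SY|Z,X]=1$. Let $\varphi(x)=\operatorname{sign}(\alpha_0(x))1(x\notin J)$ for $J$ as in (4.1), and define
$$
q_{1n}(z)=-\frac{\int\beta_n(x)f(z,x)\,dx}{\int_{[0,1]\setminus J}|\alpha_0(x)|f(z,x)\,dx},
$$
$$
q_{2n}(X)=E[\delta_n(Z)|X]-\varphi(X)E[q_{1n}(Z)\{Y-\gamma_n(Z)\}|X].
$$
By (4.1), $q_{1n}=O(n^{-5/2})$ and $q_{2n}=O(n^{-2})$ uniformly. For large $n$,
$$
d\tilde G_n=\{1+q_{1n}(Z)\varphi(X)+q_{2n}(X)S\}\,dF_0+t\,dH
$$
is a positive measure with mass $c_n=1+t+O(n^{-2})$.

By (5.1), $H$ contributes nothing to either equation in (2.1). Because $\beta_n$ vanishes outside $J$, the choice of $q_{1n}$ gives $\int\bar\alpha_n(x)g(z)\,d\tilde G_n=\int mg$ for all bounded $g$. The choice of $q_{2n}$ gives $\int b(x)\{y-\gamma_n(z)\}\,d\tilde G_n=0$ for all bounded $b$. Thus $G_n=\tilde G_n/c_n$ satisfies (2.1) with $\gamma_n$ and $\alpha_n=c_n\bar\alpha_n$, and it meets the conditions of Definition 1. Its parameter satisfies
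$$
\int m\gamma_n-\theta_0=E[\alpha_0(X)\delta_n(Z)]=O(n^{-5/2}).
$$
By stability, $\tilde\theta\to\theta_0$ in probability under $G_n$.

Finally, $dG_n/dF_\tau=1+O(n^{-2})$ uniformly. The distributions of the two samples differ by $O(1/n)$ in total variation, so the same convergence holds under $F_\tau$. *Q.E.D.*

Case ii) includes the shrinking kernels in Lemma A1 of IN that are symmetric in the outcome coordinate, for which $\gamma_H$ is constant.

Proposition 5 also shows which hypothesis of their Theorem A2 fails. Suppose $\tilde\theta$ is asymptotically linear with influence function $\tilde\psi$ and $\int\tilde\psi\,dH\ne0$. Under $\tau_n=c/\sqrt n$, Le Cam's third lemma gives
$$
\sqrt n\{\tilde\theta-\theta(F_{\tau_n})\}=\sqrt n(\tilde\theta-\theta_0)\ \xrightarrow{d}\ N\Big(c\int\tilde\psi\,dH,\ E[\tilde\psi^2]\Big).
$$
The limit depends on $c$. So under the conditions of Proposition 5, no such estimator is both stable and locally regular in the sense of IN.

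**Example 3:** *Two Populations.* Let $F_0$ have a Gaussian design, with $m=\alpha_0=1$ and $Y$ equal to a smooth $\gamma_0(Z)$ plus an independent logistic error. Let $H$ have the same design truncated to $[.001,.999]^2$, with $\gamma_0+1$ in place of $\gamma_0$. Even if 99 percent of the data come from $H$, every stable estimator converges to $\int\gamma_0$. The limit is set by the population that reaches the tails. This is an asymptotic statement, and the constants in its proof are very large for such a wide $H$.

### 5.2 A Calculation That Works

The failure requires structural functions of growing norm, which suggests differentiating with a bound on the norm held fixed. Take $M>\|\gamma_0\|$ and any $H$ with $E_H[Y^2]<\infty$. Let $\gamma_\tau$ be any minimizer of $\|r_{F_\tau}-A_{F_\tau}\gamma\|$ over $\|\gamma\|\le M$. With $\delta=\gamma-\gamma_0$ and $\bar r=r_H-A_H\gamma_0$, this objective is proportional to
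$$
\|A\delta+tA_H\delta-t\bar r\|.
$$
For each $g\in\Gamma$ the choice $\delta=tg$ is feasible for small $t$. Since $A$ has dense range, the minimum is $o(t)$. So $\delta_\tau=\gamma_\tau-\gamma_0$ satisfies
$$
A\delta_\tau=t\bar r-tA_H\delta_\tau+o(t).
$$
In particular $A\delta_\tau\to0$. As $\delta_\tau$ is bounded and $A$ is injective, $\delta_\tau\to0$ weakly. Compactness of $A_H$ gives $A_H\delta_\tau\to0$. Therefore $\int m\delta_\tau=\langle\alpha_0,A\delta_\tau\rangle=t\langle\alpha_0,\bar r\rangle+o(t)$, which proves the following result.

**Proposition 6:** *If Assumption 1 holds and $M>\|\gamma_0\|$, then $d(\int m\gamma_\tau)/d\tau=\int\psi\,dH$ for every $H$ with $E_H[Y^2]<\infty$, including point masses.*

This is a counterpart, for paths that leave the model, of the positive result of Graham and Rotnitzky (2026). Dense range plays the role it has in Chen and Santos (2018).

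## 6 Conclusions

Smoothing a point mass need not make it visible to an NPIV estimator. For the ridge estimator and product deviations, a single leverage determines whether the Gateaux derivative is correct or zero. The smoothness required of the kernel rises with the degree of ill-posedness, until it can no longer be reconciled with small support. A zero derivative of the plim should then not be read as local insensitivity, because contamination of order $n^{-1/2}$ still shifts the limit distribution.

We have treated a linear residual with a scalar regressor and instrument. The thresholds in Proposition 4 are proved only for the ridge estimator, and the case $a=2\ell-1$ is not covered. Proposition 5 does not apply to estimators that impose a fixed bound on the structural function. Quantile residuals would need a different argument, since a bounded residual does not respond linearly to large oscillations.

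## Appendix A: Sampling Error

We prove Proposition 1 and complete the proof of Proposition 2. Take $\lambda=\lambda_n$, so that $s\asymp n^{-1/2}$, and work along a sequence with $|1+t\zeta|$ bounded away from zero. Let $\chi=L_t^{-1}(\mu,0)$. Superscripts denote the two components of an element of $\Gamma\times\Gamma$.

**Lemma A1:** *$A_t$ and $A_t^*$ are injective, $s\|\xi\|+s\|\chi\|\to0$, and $s\|\xi\|\|\chi\|=O(1)$.*

**Proof:** For $t=0$ use Assumption 1 and (3.3). Let $t>0$ and suppose $A_t\delta=0$ with $\delta\ne0$. Then $\langle v,\delta\rangle\neq0$, so $u=Ag$ for some $g$ with $\langle v,g\rangle=-1/t$. It follows that $P\le\|g\|^2$ and $\kappa\to-1/t$. Since $\lambda Q\to0$, we get $1+t\zeta\to0$, a contradiction. The argument for $A_t^*$ is symmetric. The second claim then follows from (3.2).

As in (3.4), $\chi=\chi_0+c'L^{-1}U+d'L^{-1}V$ with $(t^{-1}+\zeta)(c'+i\varrho d')=-i\varrho a_\lambda$. Hence
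$$
\|\xi-\xi_0\|\le\frac{\sqrt{2P}\,|\varepsilon_\lambda|}{|t^{-1}+\zeta|},\qquad \|\chi-\chi_0\|\le\frac{\sqrt{2Q}\,|a_\lambda|}{|t^{-1}+\zeta|}.
$$
The quantities $\xi_0,\chi_0,\varepsilon_\lambda,a_\lambda,s\sqrt P$, and $s\sqrt Q$ are bounded, and $s\sqrt{PQ}\le|t^{-1}+\zeta|$. This gives the last claim. *Q.E.D.*

Let $\hat L=L_{\hat A/(1-\tau)}$, $D=\hat L-L_t$, and $\Delta=(0,\hat r/(1-\tau))-\hat L\xi$. Then
$$
\hat\theta-\theta_\lambda(t)=\langle\hat L^{-1}(\mu,0),\Delta\rangle=\langle(I+L_t^{-1}D)^{-1}\chi,\Delta\rangle .
$$
The operator $D$ is an average of i.i.d. mean zero operators $D_i$, which have bounded Hilbert–Schmidt norm and do not depend on $\lambda$. By (3.2) and dominated convergence,
$$
E\|L_t^{-1}D\|_{HS}^2=n^{-1}E\|L_t^{-1}D_1\|_{HS}^2\to0 .
$$
Also $\Delta$ is an average of mean zero terms, with $\|\Delta\|=O_p(s(1+\|\xi\|))$. Therefore
$$
\hat\theta-\theta_\lambda(t)=\langle\chi,\Delta\rangle+o_p\big(s\|\chi\|(1+\|\xi\|)\big). \tag{A.1}
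$$
Here $\langle\chi,\Delta\rangle$ is the centered sample average of
$$
(1-\tau)^{-1}\big[\chi^{(2)}(X)\{Y-\xi^{(1)}(Z)\}-\chi^{(1)}(Z)\xi^{(2)}(X)\big]. \tag{A.2}
$$

**Proof of Proposition 1:** At $\tau=0$, (3.2) and (3.3) give $\xi_0\to(\gamma_0,0)$ and $\chi_0\to(0,\alpha_0)$. So (A.2) converges to $\psi$ in mean square, and the remainder in (A.1) is $o_p(n^{-1/2})$. The bias is $\theta_\lambda(0)-\theta_0=s\langle\chi_0,(\gamma_0,0)\rangle=o(n^{-1/2})$. *Q.E.D.*

**Proof of Proposition 2:** By Lemma A1 the remainder in (A.1) is $o_p(1)$. For every $\epsilon>0$ there is $C_\epsilon$ such that
$$
|g|_0\le\epsilon\|g\|+C_\epsilon\|A_tg\|\quad\text{for all }g\in\Gamma .
$$
Otherwise there would be unit vectors with $|g_j|_0>\epsilon$ and $A_tg_j\to0$. By injectivity they would converge weakly to zero, and hence uniformly, a contradiction. The same inequality holds for $A_t^*$.

Now $\|A_t\xi^{(1)}\|^2+\|A_t^*\xi^{(2)}\|^2\le\|L_t\xi\|^2$, which does not depend on $\lambda$, and likewise for $\chi$. So by (A.2) the standard deviation of $\langle\chi,\Delta\rangle$ is at most
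$$
Cs(\epsilon\|\chi\|+C'_\epsilon)(\epsilon\|\xi\|+C'_\epsilon).
$$
By Lemma A1 this is at most $C\epsilon^2+o(1)$. Thus $\hat\theta-\theta_\lambda(t)=o_p(1)$, and (3.5) gives the result. *Q.E.D.*

## Appendix B: Construction of Negligible Functions

We use two classical inequalities for a polynomial $q$ of degree at most $N$ with $|q|\le1$ on $[-1,1]$; see Rivlin (1990). Markov's inequality is $|q'|\le N^2$ on $[-1,1]$. Chebyshev's inequality is $|q(y)|\le T_N(|y|)$ for $|y|\ge1$, and $T_N(1+y)\le e^{N\sqrt{2y}}$ for $y\geq 0$.

**Lemma B1:** *Let $p\ge1$ be an integer and $0<\eta\le1/2$. Suppose a family of functions $f(\cdot,x)$ satisfies $|\partial_z^jf(z,x)|\le C(2R)^{-j}j!$ for all $j$, all $x$, and $|z-z_0|\le R$. Let $R_0=(\eta/20)^2R$, and let $g$ be a smooth function supported in $[z_0-R_0,z_0+R_0]$. Then there are $\delta_n\in C^p$, supported in $[z_0-R_0,z_0+R]$ and equal to $g$ on $(-\infty,z_0+R_0]$, such that*
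$$
|\delta_n|_p=O(n^\eta),\qquad\sup_x\Big|\int\delta_n(z)f(z,x)\,dz\Big|=O(n^{-5/2}).
$$

**Proof:** Take $z_0=0$ and $N=\lceil3\log_2n\rceil$. Let $\omega(z)=\{(z-R_0)(R-z)\}^{p+1}$ on $[R_0,R]$, and zero elsewhere. There is a unique polynomial $q$ of degree at most $N$ such that $\delta_n=g-\omega q$ is orthogonal to all polynomials of degree at most $N$.

Let $M=\max_{[R_0,R]}|q|$. By Markov's inequality, $|q|\ge M/2$ on a subinterval of length $(R-R_0)/(4N^2)$. Orthogonality and Chebyshev's inequality then give
$$
N^{-2p-4}M^2/C\le\int\omega q^2=\int gq\le CM\,T_N(1+8R_0/R)\le CMe^{N\eta/5}\le CMn^{0.9\eta}.
$$
Applying Markov's inequality to the derivatives gives $|\delta_n|_p\le CN^{4p+4}n^{0.9\eta}=O(n^\eta)$.

On $[-R,R]$, the function $f(\cdot,x)$ differs from its Taylor polynomial of degree $N$ by at most $C2^{-N}\le Cn^{-3}$. By orthogonality the integral is $O(n^{\eta-3})$, uniformly in $x$. *Q.E.D.*

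**Lemma B2:** *Suppose Assumption 2 holds and $H$ is interior. Fix $p\ge1$ and $0<\eta\le1/2$.*

*a) There is a negligible pair with $E_H[\delta_n(Z)]=E_H[\beta_n(X)]=1$.*

*b) Suppose the design is Gaussian, or $(Z,X)$ lies under $H$ in a small enough neighborhood of an interior point, depending only on the point, $f$, and $\eta$. Then there is a negligible pair that equals any given pair of smooth functions on the marginal supports of $H$.*

**Proof:** By symmetry it suffices to construct $\delta_n$. By Assumption 2, Lemma B1 applies at each $z_0\in(0,1)$ for some $R$ with $[z_0-R,z_0+R]\subset(0,1)$.

For a), let $z_0$ be the largest point in the support of $Z$ under $H$. Take $g\ge0$ positive at $z_0$ and scaled so that $E_H[g(Z)]=1$. Then $\delta_n=g$ on that support.

For b) with small support, suppose the support lies within $R_0/2$ of $z_0$. Take $g$ to be the given function times a smooth cutoff equal to one there.

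For the Gaussian design, change variables to $\tilde z=\Phi^{-1}(z)$. The integral in (4.1) becomes an integral against $\phi_\rho(\tilde z-\rho\Phi^{-1}(x))$. By Cauchy's estimates, this family satisfies the hypothesis of Lemma B1 at $z_0=0$ for every $R$. Choose $R$ so large that the transformed support lies within $R_0/2$ of zero, and use a cutoff as before. Transforming back changes $C^p$ norms on a fixed compact interval by a bounded factor. *Q.E.D.*

## Appendix C: Examples of Stable Estimators

Let $G_n,\gamma_n,\alpha_n$ be as in Definition 1 with $p=1$ and $\eta<1/10$. Suppose $E[Y^2|X]$ is bounded under $F_0$, so that it is uniformly bounded under $G_n$.

*Ridge.* We have $\|\hat A-A_{G_n}\|=O_p(n^{-1/2})$ and $\|\hat r-\hat A\gamma_n\|=O_p(n^{\eta-1/2})$. Comparing the objective (2.2) at $\hat\gamma$ and $\gamma_n$ gives $\|\hat\gamma\|=O_p(n^\eta)$ and $\|\hat r-\hat A\hat\gamma\|=O_p(n^{\eta-1/2})$. Hence
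$$
\hat\theta-\int m\gamma_n=\langle\alpha_n,A_{G_n}(\hat\gamma-\gamma_n)\rangle=O_p(n^{2\eta-1/2}).
$$

*Debiased ridge.* Let $\hat\alpha$ minimize $\|\mu-\hat A^*\alpha\|^2+n^{-1}\|\alpha\|^2$. The same comparison gives $\|\hat\alpha\|=O_p(n^\eta)$. The correction term
$$
n^{-1}\sum_i\hat\alpha(X_i)\{Y_i-\hat\gamma(Z_i)\}=\langle\hat\alpha,\hat r-\hat A\hat\gamma\rangle
$$
is therefore $O_p(n^{2\eta-1/2})$.

*Series two-stage least squares.* Use as instruments the indicators of $K=\lceil n^{1/3}\rceil$ equal intervals. Let $\hat Q(\gamma)$ be the sample mean square of the fitted values from regressing $Y-\gamma(Z)$ on them. Let $\tilde\gamma$ minimize $\hat Q$ over $\|\gamma\|\le M_n=n^{1/10}$.

For large $n$, $\gamma_n$ is feasible, and conditioning on the instruments gives $E\hat Q(\gamma_n)\le CM_n^2K/n$. Next,
$$
\int m(\tilde\gamma-\gamma_n)=\frac1n\sum_i\alpha_n(X_i)\{\tilde\gamma(Z_i)-\gamma_n(Z_i)\}+O_p(M_n^2/\sqrt n).
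$$
Replacing $\alpha_n$ by its value at the midpoint of each interval changes the average by $O(M_n^2/K)$. The resulting average is at most $CM_n\{\hat Q(\tilde\gamma)^{1/2}+\hat Q(\gamma_n)^{1/2}\}$ in absolute value. Since $\hat Q(\tilde\gamma)\le\hat Q(\gamma_n)$, the total error is $O_p(n^{-2/15})$.
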